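\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{The Sharp Randomness-Utility Trade-off in\\ Answering Differentially Private Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM26} answer $d$ linear queries under $\eps$-differential privacy with $\ell_\infty$-error $O(d/\eps)$ and $O(\log d)$ expected random bits. We achieve error $(1+o(1))d/\eps$ with $(1+o(1))\log_2 d$ bits, in every norm. We also determine the value of further bits: for all $\eps\le1$ and $\log d\ll b\ll\sqrt d$, the optimal error with $b$ bits is
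\[
\Big(1+\frac{\log_2e+o(1)}{b}\Big)\frac d\eps .
\]
For the $\ell_\infty$-norm our mechanism runs in expected polynomial time, given a fixed public table of polynomial size. A second mechanism needs no table, runs in expected polynomial time, and has error $O(d/\eps)$ with $\log_2d+O(1)$ bits. This answers an open question of \cite{GKKM26}.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} cannot be achieved without secret random bits, and large deployments consume a great many of them. Canonne, Su and Vadhan \cite{CSV25} proposed to treat the expected number of bits, the \emph{randomness complexity}, as a resource. Their test case was the release of $d$ linear queries.

If randomness is free, the $K$-norm mechanism of Hardt and Talwar \cite{HT10} solves this problem with expected $\ell_\infty$-error exactly $d/\eps$, which is of optimal order \cite{HT10,SU16}. Canonne et al.\ showed that logarithmically many bits suffice for error $\tilde O(d^2/\eps)$, and that $\log_2d-O(1)$ bits are necessary when $\eps\le1/d$. Ghentiyala \cite{Ghe26} gave an efficient variant. Kalinin and Pagh \cite{KP26} separated public from private bits, and proved an $\Omega(1/(\eps\alpha))$ entropy lower bound for one query with error $\alpha$. The best known result is due to Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM26}. With $O(\log d)$ bits, they obtain error $O(d/\eps)$ in any norm by an inefficient mechanism, and $\ell_\infty$-error $O((d\log d)/\eps)$ by an efficient one.

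Even their inefficient mechanism loses a large constant factor against the $K$-norm mechanism. At a fixed accuracy, this factor multiplies the privacy loss $\eps$. We therefore ask:
\begin{quote}\centering\slshape
How close to error $d/\eps$ can a mechanism with $b$ random bits come,\\ and can it do so efficiently?
\end{quote}

\subsection{Our Results}

Our first result removes the constant factors from both the error and the randomness. Throughout, $\log$ is to base $2$.

\begin{theorem}[Informal; see Theorems \ref{thm:main} and \ref{thm:efficient}]\label{thm:i1}
For every norm, every $\eps>0$ and every $\eta\in[d^{-1/2},1]$, a function of sensitivity one can be released under $\eps$-DP with expected error $(1+\eta+O(d^{-1/2}))\,d/\eps$ and randomness complexity
\[
\log d+\frac{\log e}{\eta}+O\Big(\log\frac{\log d}{\eta}\Big).
\]
For the $\ell_\infty$-norm the mechanism is efficient, given a table of $\poly(d)$ bits that depends only on $d$ and $\eta$.
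\end{theorem}

With $\eta\approx1/\sqrt{\log d}$ we get error $(1+o(1))d/\eps$ from $(1+o(1))\log d$ bits. Like the random partition in \cite{GKKM26}, the table belongs to the description of the mechanism. A uniformly random table is good with probability at least $1-2^{-d}$. A good table can be published and reused for all queries, datasets and values of $\eps$.

Next, we show that the term $(\log e)/\eta$ is necessary, including its constant.

\begin{theorem}[Informal; see Theorem \ref{thm:lower}]\label{thm:i2}
For $\eps\le1$, every $\eps$-DP mechanism for $d$ linear queries with randomness complexity $b$ has expected $\ell_\infty$-error at least
\[
\Big(1+\frac1{b\ln2+3}-\frac5{\sqrt d}\Big)\frac d\eps .
\]
\end{theorem}

So a trade-off does exist, and it is located in the second-order term of the error. For all $\eps\le1$ and $2\log d\le b\le\sqrt d/10$, the two theorems show that the optimal error with $b$ bits is $(1+\Theta(1/b))d/\eps$. The implied constant tends to $\log e$ when $\log d\ll b\ll\sqrt d$. In particular, error $(1+1/\log d)d/\eps$ takes $\Theta(\log d)$ bits even for constant $\eps$, and error $d/\eps$ takes $\Omega(\sqrt d)$ bits.

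When $\eps\le1/d$, the bound of \cite{CSV25} shows that the term $\log d$ is necessary as well. In that regime, error $(1+\eta)d/\eps$ takes $\Theta(\log d+1/\eta)$ bits for all $C/\sqrt d\le\eta\le1$, where $C$ is an absolute constant.

Finally, the table can be dropped at the price of a constant factor in the error.

\begin{theorem}[Informal; see Theorem \ref{thm:explicit}]\label{thm:i3}
For every $\eps>0$, an explicit and efficient $\eps$-DP mechanism answers $d$ linear queries with expected $\ell_\infty$-error $O(d/\eps)$ and randomness complexity $\log d+O(1)$.
\end{theorem}

This closes the $\log d$ gap between the two mechanisms of \cite{GKKM26}, which was left open there. For $\eps\le1/d$ the number of bits is optimal up to an additive constant.

\subsection{Technical Overview}

\paragraph{Uniform Sets.}
The mechanism of \cite{GKKM26} is an exponential mechanism \cite{MT07} on the cells of a multi-scale secluded partition. Such a partition gives upper bounds on the number of cells near a point. We use a point set instead, and require matching upper and lower bounds: every ball of radius $r\ge1$ must contain almost exactly $mr^d$ points. A random periodic set has this property with $m$ nearly linear in $d$.

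\paragraph{Our Algorithm.}
Given the rescaled answer $x$, we output a point $c$ of the set with probability proportional to $\max\{1,\|x-c\|\}^{-k}$, where $k\approx(1+\eta)d$. Power-law weights on random points also appear in the Poisson private representation of Liu, Chen, \"Ozg\"ur and Li \cite{LCOL24}. That work compresses DP mechanisms using shared randomness, and its pure-DP guarantee loses a factor greater than $2$ in $\eps$. As in the exponential mechanism, the factor $2$ pays for the normalizer. Our normalizer is nearly constant in $x$. Using convexity of the norm, we deduce that it also has a small Lipschitz constant, so it costs almost no privacy however small $\eps$ is.

\paragraph{Computationally Efficient Mechanisms.}
For $\ell_\infty$ we take the points to be the leaves of a tree. Each coordinate lies on a grid whose shift is a hash of the earlier coordinates. We explore the part of the tree inside a cube level by level, and thin the current list at random when it becomes too long. The same procedure proves uniformity and samples a point with almost no wasted bits. The mechanism of Theorem \ref{thm:i3} uses one shift for all coordinates, as in \cite{HK18,GKKM26}, and selects it by a score derived from the Hardy--Littlewood maximal function.

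\paragraph{Lower Bound.}
The intuition is as follows. Fix an output, and move the true answer one unit away from it, starting at distance $(1+\eta)d/\eps$. The probability of the output falls by a factor of at most $e^{\eps}$, while the area of the sphere grows by about $e^{(1-\eta)\eps}$. Hence the total mass persists for about $1/(\eta\eps)$ steps. If the mechanism is accurate, the individual probabilities must fall at nearly the full rate during these steps, and they reach about $e^{-1/\eta}$. We make this precise with an inequality for the joint law of the error and the log-probability of the output.

\section{Preliminaries}

We assume that $d$ exceeds a suitable absolute constant. We write $a=e^{\pm\gamma}a'$ if $e^{-\gamma}a'\le a\le e^\gamma a'$, and put $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

\subsection{Convex Geometry and Concentration}

Let $\|\cdot\|=\|\cdot\|_K$ be a norm on $\R^d$ with closed unit ball $K$ and dual norm $\|\cdot\|_*$. By Auerbach's lemma, there are linear coordinates in which $\|y\|_\infty\le\|y\|\le d\|y\|_\infty$ for all $y$. Hoeffding's lemma states that $\ln\E e^{V}\le\E V+a^2/2$ whenever $|V|\le a$.

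\begin{theorem}[Freedman \cite{Fre75}]\label{thm:freedman}
Suppose the increments of a finite martingale are at most $a$ in absolute value, and their conditional variances always sum to at most $v$. Then its final and initial values differ by $s$ or more with probability at most $2\exp(-s^2/(2v+2as))$.
\end{theorem}

\subsection{Differential Privacy (DP)}

Two datasets in $\cX^*$ are \emph{neighbors} if one arises from the other by replacing a row. (The upper bounds hold for any neighbor relation.) A mechanism $\cM$ is \emph{$\eps$-DP} if $\Pr[\cM(X)\in E]\le e^\eps\Pr[\cM(X')\in E]$ for all neighbors $X,X'$ and all events $E$. The \emph{sensitivity} of $f:\cX^*\to\R^d$ is the supremum of $\|f(X)-f(X')\|$ over neighbors. The \emph{expected error} of $\cM$ is $\sup_X\E\|\cM(X)-f(X)\|$.

A \emph{linear query} sums a $[0,1]$-valued function over the rows, so $d$ linear queries have $\ell_\infty$-sensitivity at most one. \emph{Counting queries} are the special case in which $\cX=\{0,1\}^d$ and $f(X)$ is the sum of the rows.

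As in \cite{CSV25,GKKM26}, the \emph{randomness complexity} of $\cM$ is the supremum over $X$ of the expected number of fair bits it reads. Its \emph{output entropy} is $\sup_XH(\cM(X))$, measured in bits.

\begin{theorem}[Knuth--Yao \cite{KY76}]\label{thm:KY}
The least expected number of fair bits needed to sample a discrete distribution of entropy $H$ lies between $H$ and $H+2$.
\end{theorem}

A mechanism is \emph{efficient} if its expected running time is polynomial in $d$ and in the bit lengths of $f(X)$ and of its parameters, which we then assume rational. A listed distribution with $n$ rational probabilities can be sampled efficiently with $\log n+O(1)$ expected bits. To do so, reveal the binary digits of a uniform number in $[0,1]$ until its position among the cumulative sums is determined. After $t$ digits it is undetermined with probability at most $n2^{-t}$. We also use Wald's identity: the expected cost of a rejection sampler is the expected cost of a round divided by the success probability of a round.

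\section{Multi-Scale Uniform Sets}

For a multiset $S\subset\R^d$, let $N(x,r)$ be the number of its elements in $x+rK$. Repeated points are treated as distinct elements. In this section $0<\gamma\le1/100$.

\begin{definition}[Multi-Scale Uniform Set]
$S$ is \emph{$(m,\gamma)$-uniform} if $N(x,r)=e^{\pm\gamma}mr^d$ for all $x\in\R^d$ and all $r\ge1$.
\end{definition}

\subsection{Existence for any \texorpdfstring{$\|\cdot\|_K$}{K}-norm}

We use a random periodic set, following Erd\H{o}s and Rogers \cite{ER62} and \cite{GKKM26}.

\begin{theorem}\label{thm:exist}
Every norm on $\R^d$ has an $(m,\gamma)$-uniform set with $m=O(\gamma^{-2}d\log(d/\gamma))$.
\end{theorem}

\begin{proof}
Work in Auerbach coordinates. Let $\Lambda=2d\Z^d$, $Q=[0,2d)^d$ and $\delta=\gamma/(8d)$. Choose independent uniform points $c_1,\dots,c_n\in Q$, let $S=\bigcup_i(c_i+\Lambda)$, and put $m=n\vol(K)/\vol(Q)$. Since $\vol(K)\le\vol(Q)$, we can choose $n$ so that $m$ is within $1$ of $C\gamma^{-2}d\log(d/\gamma)$, for a large constant $C$. The count $N(x,r)$ has mean $mr^d$ and is a sum of $n$ independent terms, one for each coset.

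Suppose first that $r\ge r^*:=2d^2/\delta$. Points of $Q$ have norm at most $2d^2$, and the translates of $Q$ by a coset tile $\R^d$. So each term lies between $(r-2d^2)^d\vol(K)/\vol(Q)$ and $(r+2d^2)^d\vol(K)/\vol(Q)$. Thus $N(x,r)=e^{\pm\gamma}mr^d$ for every choice of the $c_i$.

Now let $r\ge1-2\delta$. The points of a coset are at distance at least $2d$ from each other. By comparing volumes, each term is at most $(1+r/d)^d\le3r^d$. The variance of $N(x,r)$ is therefore at most $3mr^{2d}$. By Theorem \ref{thm:freedman}, $N(x,r)=e^{\pm\gamma/2}mr^d$ except with probability $2e^{-\Omega(\gamma^2m)}$.

There are $(d/\gamma)^{O(d)}$ balls with center in $Q\cap(\delta/d)\Z^d$ and radius in $\delta\Z\cap[1-2\delta,r^*+2\delta]$. For large $C$, some choice of $S$ satisfies the estimate on all of them. Modulo $\Lambda$, any ball of radius $r\in[1,r^*]$ lies between two of these balls whose radii are within $2\delta$ of $r$. Since $(1\pm2\delta)^d=e^{\pm\gamma/2}$, this $S$ is $(m,\gamma)$-uniform.
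\end{proof}

\subsection{Efficient Construction for the \texorpdfstring{$\ell_\infty$}{L-infinity}-norm}

Let $q$ be the power of two in $[32d/\gamma,64d/\gamma)$. Let $m=\lceil C\gamma^{-2}d\log(d/\gamma)\rceil$ for a large constant $C$, and let $M=dm$. The \emph{table} consists of independent hash functions
\[
h_i:[m]\times(\Z/q^2\Z)^{i-1}\to\Z/q\Z,\qquad i\in[d],
\]
each with uniform, $2M$-wise independent values. Random polynomials of degree less than $2M$ over a field of characteristic two provide such functions with $\poly(d/\gamma)$ bits.

The table defines a forest with roots $a\in[m]$. The children of a node $(a,z_1,\dots,z_{i-1})$ are the nodes $(a,z_1,\dots,z_i)$ with $z_i\in\Z$ and
\[
z_i\equiv h_i(a,\ z_1\bmod q^2,\ \dots,\ z_{i-1}\bmod q^2)\pmod q .
\]
Let $S$ contain the point $2z/q$ for each leaf $(a,z)$ at depth $d$. (Grids whose shifts depend on earlier coordinates also underlie the secluded partitions of \cite{WDP22}.)

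Fix $x$ and $r\ge1$. A leaf lies in the $\ell_\infty$-ball of radius $r$ around $x$ exactly when $z_i\in I_i$ for all $i$, where $I_i=\Z\cap[q(x_i-r)/2,\,q(x_i+r)/2]$. We have $|I_i|\in\{\lfloor qr\rfloor,\lfloor qr\rfloor+1\}$. Put $\lambda_i=|I_i|/q\ge1$. Each node at depth $i-1$ has $\lfloor\lambda_i\rfloor$ or $\lceil\lambda_i\rceil$ children with $z_i\in I_i$. Algorithm \ref{alg:descend} is a version of Knuth's tree-size estimator \cite{Knu75} that keeps a list of nodes.

\begin{algorithm}[H]
\caption{Thinned Descent}\label{alg:descend}
\begin{algorithmic}
\State \textbf{Input:} Center $x$, radius $r\ge1$
\State $A_0\gets$ the list of roots
\For{$i=1,\dots,d$}
\State $A_i'\gets$ the children of nodes in $A_{i-1}$ with $z_i\in I_i$, in lexicographic order
\State $t_i\gets$ the least integer $t\ge0$ with $|A_i'|\le2M\cdot2^t$
\State Draw $\sigma_i\in\{0,\dots,2^{t_i}-1\}$ using $t_i$ random bits
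\State $A_i\gets$ the elements of $A_i'$ whose position is $\sigma_i$ modulo $2^{t_i}$
\EndFor
\State \Return $A_d$ and $V=2^{t_1+\dots+t_d}|A_d|$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descend}
With probability at least $1-2^{-d}$ over the table, we have $V=e^{\pm\gamma}mr^d$ for all $x$, all $r\ge1$ and all outcomes of the random bits.
\end{lemma}

\begin{proof}
If $t_i\ge1$, then $|A_i|\ge M$ and $2^{t_i}|A_i|/|A_i'|$ is within $1/M$ of $1$. Every node has a child in the next interval. Hence $m\le|A_i|\le2M$ always, and $|A_i|\ge M$ once any thinning has occurred. Define
\[
\Pi_i=\lambda_1\cdots\lambda_i,\qquad W_i=\prod_{l\le i}\frac{|A_l'|}{\lambda_l|A_{l-1}|}.
\]
Then $V=e^{\pm2/m}m\Pi_dW_d$ and $\Pi_d=e^{\pm\gamma/16}r^d$. So it suffices to show that $|W_d-1|\le\gamma/4$. If $\lfloor qr\rfloor\ge q^2$, each factor of $W_d$ is within $1/q$ of $1$, and we are done.

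Otherwise $|I_i|\le q^2$ for all $i$. Then distinct nodes of a list have distinct hash inputs, and $2^{t_i}\le q$. Fix the intervals $I_i$ and numbers $\bar\sigma_i\in\{0,\dots,q-1\}$, and use $\sigma_i=\bar\sigma_i\bmod2^{t_i}$. Translating an interval by $q^2$ changes no list size, so there are at most $q^{5d}$ cases to consider.

In each case, $A_{i-1}$ is determined by $h_1,\dots,h_{i-1}$, and the values of $h_i$ on it are conditionally independent and uniform. The number $n_\nu$ of children in $A_i'$ of a node $\nu\in A_{i-1}$ has mean $\lambda_i$ and variance at most $\lambda_i-\lfloor\lambda_i\rfloor\le\lambda_i-1$. Moreover,
\[
W_i-W_{i-1}=\sum_{\nu\in A_{i-1}}W_{i-1}\,\frac{n_\nu-\lambda_i}{\lambda_i|A_{i-1}|}.
\]
Revealing the hash values one at a time gives a martingale that starts at $1$ and has these summands as increments. Stop it when it leaves $[1-\gamma/4,1+\gamma/4]$. Until then its increments are at most $2/m$ in absolute value. Also, either $|A_{i-1}|\ge M$, or no thinning has occurred and $|A_{i-1}|=m\Pi_{i-1}W_{i-1}\ge m\Pi_{i-1}/2$. So the conditional variances sum to at most
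\[
\sum_{i=1}^d4\Big(1-\frac1{\lambda_i}\Big)\Big(\frac2{m\Pi_{i-1}}+\frac1M\Big)
\le\frac8m\sum_{i=1}^d\Big(\frac1{\Pi_{i-1}}-\frac1{\Pi_i}\Big)+\frac{4d}M\le\frac{12}m .
\]
By Theorem \ref{thm:freedman}, the martingale leaves the interval with probability at most $2e^{-\gamma^2m/400}$. A union bound over the $q^{5d}$ cases finishes the proof.
\end{proof}

Call a table \emph{good} if it satisfies the conclusion of Lemma \ref{lem:descend}.

\begin{corollary}\label{cor:draw}
For a good table, $S$ is $(m,\gamma)$-uniform. Furthermore, there is a procedure $\mathsf{Draw}(x,r)$ that returns each element of $S$ within distance $r\ge1$ of $x$ with probability exactly $1/((1+2\gamma)mr^d)$, and otherwise fails. It uses at most $\log m+d\log r+O(1)$ bits in expectation. Its expected time is polynomial in $d/\gamma$ and the bit lengths of $x,r,\gamma$.
\end{corollary}

\begin{proof}
For each leaf in the ball, exactly one execution of Algorithm \ref{alg:descend} keeps that leaf, and this execution has probability $2^{-\sum t_i}$. Hence $N(x,r)=\E V$, which proves uniformity.

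The procedure $\mathsf{Draw}$ runs the algorithm, picks a uniform element of $A_d$, and returns it with probability $V/((1+2\gamma)mr^d)\le1$. A given leaf is picked with probability $1/V$, where $V$ is the value in the execution that keeps it. This gives the stated output probability. Given the execution, the expected number of bits is at most $\sum t_i+\log|A_d|+O(1)=\log V+O(1)$. Finally, the children of a node form an arithmetic progression, so $A_i$ can be computed without listing $A_i'$.
\end{proof}

\section{Low Randomness Mechanism for any \texorpdfstring{$\|\cdot\|_K$}{K}-norm}

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $\eta\in[d^{-1/2},1]$, and let $f:\cX^*\to\R^d$ have $\|\cdot\|_K$-sensitivity at most $1$. There is a mechanism that (i) is $\eps$-DP, (ii) has expected $\|\cdot\|_K$-error at most $(1+\eta+O(d^{-1/2}))d/\eps$, and (iii) has randomness complexity at most $\log d+(\log e)/\eta+O(\log(\eta^{-1}\log d))$. The implied constants are absolute.
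\end{theorem}

We set
\[
\theta=\eta-\frac{\eta^2}2,\qquad j=\lceil\theta d\rceil+1,\qquad k=d+j,\qquad
\gamma=\frac{\eta^4}{144\lceil\log d\rceil},\qquad \rho=\Big(1+\frac{\eta^2}4\Big)\frac k\eps .
\]
Let $S$ be an $(m,\gamma)$-uniform set with $m$ as in Theorem \ref{thm:exist}. These choices give
\begin{equation}\label{eq:params}
d/j\le1/\theta\le1/\eta+1,\qquad \log m\le\log d+O(\log(\eta^{-1}\log d)).
\end{equation}
For $c\in S$, put $G_c(x)=\max\{1,\|x-c\|\}$, and let $Z(x)=\sum_{c\in S}G_c(x)^{-k}$.

\begin{algorithm}[H]
\caption{Power-Law Mechanism}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} Dataset $X$
\State $x\gets f(X)/\rho$
\State Sample $c\in S$ with probability $p_c(x)=G_c(x)^{-k}/Z(x)$
\State \Return $\rho c$
\end{algorithmic}
\end{algorithm}

Since $G_c(x)^{-k}=\int_1^\infty kr^{-k-1}\one[\|x-c\|\le r]\,dr$, uniformity gives
\begin{equation}\label{eq:Z}
Z(x)=\int_1^\infty kr^{-k-1}N(x,r)\,dr=e^{\pm\gamma}\,\frac{mk}j\qquad\text{for all }x .
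\end{equation}

\subsection{Privacy}

Used directly, \eqref{eq:Z} adds $2\gamma$ to the privacy loss, which is too much when $\eps$ is small. The next lemma avoids this.

\begin{lemma}\label{lem:privacy}
$\ln Z$ is $3\sqrt\gamma\,k$-Lipschitz; consequently, Algorithm \ref{alg:main} is $\eps$-DP.
\end{lemma}

\begin{proof}
Fix $x$. Each $G_c$ is convex, $1$-Lipschitz and at least $1$. Let $g_c$ be a subgradient of $G_c$ at $x$, divided by $G_c(x)$. Then $\|g_c\|_*\le1$ and $G_c(x+v)\ge G_c(x)(1+\langle g_c,v\rangle)$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, every $v$ with $\|v\|\le1/2$ satisfies
\[
G_c(x+v)^{-k}\le G_c(x)^{-k}\exp\big(-k\langle g_c,v\rangle+k\|v\|^2\big).
\]
Sum over $c$, and apply Hoeffding's lemma with $c$ distributed according to $p_c(x)$. Writing $\bar g=\sum_cp_c(x)g_c$ and using $k\ge2$, we obtain
\begin{equation}\label{eq:semi}
\ln Z(x+v)-\ln Z(x)\le-k\langle\bar g,v\rangle+k^2\|v\|^2 .
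\end{equation}
By \eqref{eq:Z}, the left side is at least $-2\gamma$. Choose $v$ of norm $\sqrt\gamma/k$ with $\langle\bar g,v\rangle=\|\bar g\|_*\|v\|$. This gives $\|\bar g\|_*\le3\sqrt\gamma$.

So at every $x$, the left side of \eqref{eq:semi} is at most $3\sqrt\gamma k\|v\|+k^2\|v\|^2$. Divide any segment into $n$ equal parts, add these bounds, and let $n\to\infty$. The quadratic terms vanish, which proves the Lipschitz bound.

Finally, $\ln G_c$ is $1$-Lipschitz and $3\sqrt\gamma\le\eta^2/4$. Thus $\ln p_c$ is Lipschitz with constant $(1+\eta^2/4)k=\eps\rho$. Neighboring datasets give points $x$ at distance at most $1/\rho$.
\end{proof}

\subsection{Utility}

Couple $c$ with a radius $r\ge G_c(x)$ through the joint density $kr^{-k-1}\one[r\ge G_c(x)]/Z(x)$. The marginal of $c$ is $p_c(x)$. By uniformity and \eqref{eq:Z}, the density of $r$ on $[1,\infty)$ is at most $e^{2\gamma}jr^{-j-1}$. Therefore
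\begin{equation}\label{eq:radius}
\E[r-1]\le\frac{e^{2\gamma}}{j-1},\qquad \E[\ln r]\le\frac{e^{2\gamma}}j .
\end{equation}

\begin{lemma}\label{lem:utility}
Algorithm \ref{alg:main} has expected error at most $(1+\eta+O(d^{-1/2}))d/\eps$.
\end{lemma}

\begin{proof}
The expected error is at most $\rho\,\E r$. Since $j-1\ge\theta d\ge\sqrt d/2$, we have $\E r\le1+3/\sqrt d$. Since $(1+\eta^2/4)(1+\theta)\le1+\eta$ and $k\le(1+\theta)d+2$, we have $\eps\rho\le(1+\eta)d+3$.
\end{proof}

\subsection{Randomness Complexity}

\begin{lemma}
$H(c)\le\log d+(\log e)/\eta+O(\log(\eta^{-1}\log d))$; consequently, Algorithm \ref{alg:main} satisfies part (iii) of Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
We have $-\ln p_c(x)\le\ln Z(x)+k\ln r$. By \eqref{eq:Z} and \eqref{eq:radius},
\[
H(c)\ln2\le\ln m+\gamma+\ln(k/j)+e^{2\gamma}k/j .
\]
By \eqref{eq:params}, $k/j\le1/\eta+2$, so the last term is at most $1/\eta+O(1)$. Now use the bound on $\log m$ in \eqref{eq:params}, and then Theorem \ref{thm:KY}.
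\end{proof}

\section{Efficient Mechanisms for the \texorpdfstring{$\ell_\infty$}{L-infinity}-norm}

In this section $f:\cX^*\to\mathbb Q^d$ has $\ell_\infty$-sensitivity at most $1$.

\subsection{Sampling the Power-Law Mechanism}

\begin{theorem}\label{thm:efficient}
For the $\ell_\infty$-norm, given a good table, an efficient mechanism satisfies (i), (ii) and (iii) of Theorem \ref{thm:main}.
\end{theorem}

We use the set $S$ from Corollary \ref{cor:draw}. Note that $1/\gamma\le\poly(d)$, so the table has $\poly(d)$ bits. As in \cite{GKKM26}, we first choose a distance scale and then apply rejection sampling. To preserve the leading constants, a round must succeed with probability close to one. Let $\beta=1+\gamma/k$.

\begin{algorithm}[H]
\caption{Efficient Power-Law Sampler}\label{alg:eff}
\begin{algorithmic}
\State \textbf{Input:} $x=f(X)/\rho$
\Loop
\State Sample an integer $t\ge0$ with probability $(1-\beta^{-j})\beta^{-jt}$
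\If{$\mathsf{Draw}(x,\beta^t)$ returns a point $c$}
\State $u\gets$ the least integer with $\beta^u\ge G_c(x)$
\State With probability $(\beta^{u-1}/G_c(x))^k$, \Return $\rho c$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:efficient}]
\emph{Privacy and utility.} The last acceptance probability lies in $[\beta^{-k},1]\subseteq[e^{-\gamma},1]$. A round outputs a given $c$ with probability
\[
\sum_{t\ge u}\frac{(1-\beta^{-j})\beta^{-jt}}{(1+2\gamma)m\beta^{dt}}\cdot\frac{\beta^{k(u-1)}}{G_c(x)^k}
=\frac{1-\beta^{-j}}{(1+2\gamma)m(\beta^k-1)}\cdot G_c(x)^{-k}.
\]
So the output has exactly the distribution of Algorithm \ref{alg:main}, and Lemmas \ref{lem:privacy} and \ref{lem:utility} apply.

\emph{Randomness complexity.} Let $\alpha=\beta^{-j}$, and let $2^s$ be the least power of two that is at least $k/(\gamma j)$. The $s$ lowest binary digits of $t$ and the quotient $\lfloor t/2^s\rfloor$ are independent, because $\alpha^t$ factors over them. Digit $i$ equals $1$ with probability $\alpha^{2^i}/(1+\alpha^{2^i})$. The quotient is geometric with ratio $\alpha^{2^s}\le1/2$. Hence $t$ can be sampled with $O(s)=O(\log(1/\gamma))$ expected bits. Also,
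\[
\E[d\ln\beta^t]=\frac{d\ln\beta}{\beta^j-1}\le\frac dj\le\frac1\eta+1 .
\]
By Corollary \ref{cor:draw}, a round uses at most $B=\log m+(\log e)/\eta+O(\log(1/\gamma))$ expected bits. It succeeds with probability at least $e^{-2\gamma}/(1+2\gamma)\ge e^{-4\gamma}$. Since $\gamma B=O(1)$, the total is at most $e^{4\gamma}B=B+O(1)$, as required.

\emph{Running time.} All numbers in a round are rationals whose length is polynomial in $d$, $t$ and the input length. The variable $t$ is geometric with mean at most $\poly(d)$, and there are $O(1)$ rounds in expectation.
\end{proof}

\subsection{An Explicit Mechanism}

\begin{theorem}\label{thm:explicit}
For every $\eps>0$ there is an efficient mechanism, using no table, that (i) is $\eps$-DP, (ii) has expected $\ell_\infty$-error at most $(64d+O(1))/\eps$, and (iii) has randomness complexity at most $\log d+O(1)$.
\end{theorem}

Let $L=32d$ and $x=\eps f(X)/4$. Each \emph{shift} $a\in\{0,\dots,L-1\}$ defines the cubes $(a,\dots,a)+Lz+[0,L]^d$ for $z\in\Z^d$. Let $\Delta_{a,z}$ be the $\ell_\infty$-distance from $x$ to this cube. Let $\tau_1\le\dots\le\tau_d$ be the distances from the coordinates $x_i$ to $a+L\Z$, in sorted order. The \emph{score} of $a$ is
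\[
s_a=\max_{l\in[d]}\,(4l-\tau_l)_+ .
\]

\begin{lemma}\label{lem:shifts}
(a) At least half of the shifts have $s_a=0$. (b) For every $a$ and $t\ge0$, the set $\{z:\Delta_{a,z}\le t\}$ is a product of integer intervals and has at most $2^{(t+s_a)/4}$ elements.
\end{lemma}

\begin{proof}
(a) This is the covering argument behind the Hardy--Littlewood maximal inequality. View $x_1,\dots,x_d$ as points of the circle $\R/L\Z$. If $s_a>0$, then for some $l\in[d]$ the open arc of length $8l$ centered at $a$ contains at least $l$ of these points. Choose one such arc for each such $a$, and pass to a minimal subfamily with the same union. No point lies in three of its arcs, so their values of $l$ sum to at most $2d$. The union therefore contains at most $16d=L/2$ shifts.

(b) We have $\Delta_{a,z}\le t$ exactly when $a+Lz_i+[0,L]$ meets $[x_i-t,x_i+t]$ for every $i$. Suppose $t<L/2$. Then $z_i$ has two possible values if $x_i$ is within $t$ of $a+L\Z$, and one otherwise. If $l\ge1$ coordinates have two values, then $4l\le\tau_l+s_a\le t+s_a$. Suppose instead that $t\ge L/2$. Then each $z_i$ has at most $2+2t/L\le4^{2t/L}$ values, giving at most $2^{t/8}$ cubes.
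\end{proof}

Let $\omega:[0,\infty)\to(0,1]$ be the piecewise linear function with $\omega(n)=2^{-n}$ at the integers. It is rational at rational points, it satisfies $\omega(t)\le2^{-\lfloor t\rfloor}$, and $\ln\omega$ is $1$-Lipschitz.

\begin{algorithm}[H]
\caption{Shift-and-Cube Mechanism}\label{alg:explicit}
\begin{algorithmic}
\State \textbf{Input:} $x=\eps f(X)/4$
\State Sample a shift $a$ with probability proportional to $\omega(s_a)$
\State Sample $z\in\Z^d$ with probability proportional to $\omega(\Delta_{a,z})$
\State \Return $4/\eps$ times the center of the cube $(a,z)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
\emph{Privacy.} Sorting does not increase $\ell_\infty$-distances, so $s_a$ is $1$-Lipschitz in $x$. So is $\Delta_{a,z}$. Including the normalizers, the log-probability of each of the two steps is $2$-Lipschitz. Neighboring datasets move $x$ by at most $\eps/4$.

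\emph{Utility.} By Lemma \ref{lem:shifts}(a), a shift $a$ has probability at most $2\omega(s_a)/L$. Hence
\begin{equation}\label{eq:moment}
\E\big[(1+s_a)2^{s_a/4}\big]\le2\sup_{s\ge0}\,(1+s)2^{s/4}\omega(s)=O(1).
\end{equation}
The normalizer of the second step is at least $1$, because some cube contains $x$. By Lemma \ref{lem:shifts}(b),
\[
\E[\Delta_{a,z}\mid a]\le\sum_{t\ge0}(t+1)\,2^{(t+1+s_a)/4}\,2^{-t}=O(2^{s_a/4}).
\]
So the expected error is at most $(4/\eps)(L/2+O(1))$.

\emph{Randomness complexity and running time.} The first step computes all $L$ weights and uses $\log d+O(1)$ bits. For the second step, put $B=2^{\lceil(s_a+1)/4\rceil}$ and repeat the following round. Sample an integer $t\ge0$ with probability $\frac14(\frac34)^t$. Sample $z$ uniformly from the product set $C_t=\{z:\Delta_{a,z}\le t+1\}$. Reject unless $\lfloor\Delta_{a,z}\rfloor=t$, and in that case accept with probability
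\[
\omega(\Delta_{a,z})\,|C_t|\,(4/3)^t/B\ \le\ \big(2^{-3/4}\cdot4/3\big)^t\le1 .
\]
A round outputs each $z$ with probability $\omega(\Delta_{a,z})/(4B)$. So the sampler is exact and takes at most $4B$ rounds in expectation. Each round uses $O(1+s_a)$ expected bits and expected polynomial time. By \eqref{eq:moment}, the second step uses $O(1)$ expected bits and expected polynomial time overall.
\end{proof}

\section{Lower Bounds}

We bound the output entropy, which by Theorem \ref{thm:KY} is at most the randomness complexity.

\subsection{The Cost of Near-Optimal Error}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$. Every $\eps$-DP mechanism for $d$ counting queries with output entropy at most $b$ has expected $\ell_\infty$-error at least
\[
\Big(1+\frac1{b\ln2+3}-\frac5{\sqrt d}\Big)\frac d\eps .
\]
For every norm, the same bound with $6$ in place of $5$ holds for summing rows from a suitable finite subset of $K/2$, a task of sensitivity at most one.
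\end{theorem}

The mechanism may depend on the whole dataset, and not only on $f(X)$. Error and entropy are worst-case over $\cX^*$, and the proof lets the number of rows $n$ tend to infinity.

We treat both claims together. For $\delta>0$, let $[y]$ be the coordinatewise rounding of $y$ to $\delta\Z^d$, with ties rounded up. Suppose that $\kappa:=\sup_y\|y-[y]\|\le1$, that $f$ sums rows from a finite set $\cX\subset\delta\Z^d$, and that
\begin{equation}\label{eq:rows}
\|y-y'\|\le1\quad\Longrightarrow\quad[y']-[y]\in\cX-\cX .
\end{equation}
We prove the bound with constant $5$ under these assumptions. Counting queries satisfy them with $\delta=1$.

For a general norm, choose $\delta$ so that $\kappa\le1/(8\sqrt d)$, and let $\cX=\delta\Z^d\cap(\frac12+2\kappa)K$. The vector $v=[y']-[y]$ has norm at most $1+2\kappa$, and it is the difference of the rows $[v/2]$ and $[v/2]-v$. So \eqref{eq:rows} holds. Dividing the rows by $1+4\kappa$ puts them in $K/2$, and changes the constant $5$ to at most $6$.

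Fix a mechanism $\cM$ with output entropy at most $b$ and expected error $(1+\eta)d/\eps$, where $\eta$ may be any real number. By privacy, its output distributions on $\cX^n$ have a common countable support. For $o$ in this support, define
\[
D=d-1,\qquad u_o(X)=-\ln\Pr[\cM(X)=o],\qquad t_o(y)=\eps\|y-o\|+1-D .
\]
Let $X$ be uniform on $\cX^n$. Given $X$, let $O=\cM(X)$, and independently let $Y$ be uniform on $\{y:[y]=f(X)\}$. Put $T=t_O(Y)$ and $U=u_O(X)$. Then
\begin{equation}\label{eq:means}
T>-D,\qquad U\ge0,\qquad \E T\le\eta d+3,\qquad \E U\le b\ln2 .
\end{equation}
Below, $o(1)$ refers to $n\to\infty$ with everything else fixed.

\begin{lemma}\label{lem:shift}
Let $\psi:[-D,\infty)\times[0,\infty)\to[0,\infty)$ be bounded and continuous, and suppose that $\varphi(t,u):=e^{-u}\psi(t,u)$ is nonincreasing in $u$. Then
\[
\E\,\psi(T,U)\ge\E\big[e^{-\eps T/D}\,\psi(T+\eps,U+\eps)\big]-o(1).
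\]
\end{lemma}

\begin{proof}
Call a dataset \emph{balanced} if the multiplicity of every element of $\cX$ is within $n^{2/3}$ of $n/|\cX|$. Then $X$ is balanced with probability $1-o(1)$. Let $n_\pm=n/|\cX|\pm(n^{2/3}+1)$.

Suppose $\|y-y'\|\le1$, and use \eqref{eq:rows} to write $[y']-[y]=\xi'-\xi$ with $\xi,\xi'\in\cX$. For each balanced $X$ with $f(X)=[y]$, and each position of $X$ holding $\xi$, draw an edge to the dataset $X'$ obtained by putting $\xi'$ in that position. Each such $X$ sends at least $n_-$ edges, and each $X'$ receives at most $n_+$. Along an edge, $f(X')=[y']$ and $u_o(X')\le u_o(X)+\eps$. By monotonicity, for all $o$ and $t$,
\begin{equation}\label{eq:edges}
\sum_{X':\,f(X')=[y']}\varphi(t,u_o(X'))\ \ge\ \frac{n_-}{n_+}\sum_{\text{balanced }X:\,f(X)=[y]}\varphi(t,u_o(X)+\eps).
\end{equation}
By the definition of $T$ and $U$,
\[
\E\,\psi(T,U)=\frac1{|\cX|^n\delta^d}\sum_o\int_{\R^d}\ \sum_{X':\,f(X')=[y']}\varphi\big(t_o(y'),u_o(X')\big)\,dy' .
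\]
Discard the region $\|y'-o\|\le1$, and substitute $y'=y+(y-o)/\|y-o\|$. Then $\|y'-y\|=1$, and with $t=t_o(y)$ we have $t_o(y')=t+\eps$. In polar coordinates for the norm, this substitution multiplies volume by
\[
\Big(1+\frac1{\|y-o\|}\Big)^{D}\ge\exp\Big(\frac D{\|y-o\|+1}\Big)\ge\exp\Big(\frac{\eps D}{t+D}\Big)\ge e^{\eps-\eps t/D}.
\]
The middle step uses $\eps\le1$. Now apply \eqref{eq:edges}, and note that $e^\eps\varphi(t+\eps,u+\eps)=e^{-u}\psi(t+\eps,u+\eps)$. We get
\[
\E\,\psi(T,U)\ge\frac{n_-}{n_+}\,\E\big[\one[X\text{ balanced}]\,e^{-\eps T/D}\psi(T+\eps,U+\eps)\big].
\]
The integrand is at most $e\sup\psi$ and $n_-/n_+\to1$, so the lemma follows.
\end{proof}

We first use this to show that the error is rarely much smaller than $d/\eps$.

\begin{lemma}\label{lem:tail}
For large $n$ we have $\E T_-\le\sqrt d$; consequently, $\E T_+\le\eta d+3+\sqrt d$.
\end{lemma}

\begin{proof}
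Let $F(\lambda)=\E e^{-\lambda T}$ for $\lambda\ge0$. Lemma \ref{lem:shift} with $\psi=e^{-\lambda t}$ gives $F(\lambda+\eps/D)\le e^{\lambda\eps}F(\lambda)+o(1)$. Start from $F(0)=1$ and iterate $l=\lceil\sqrt D/\eps\rceil$ times. For $\lambda=l\eps/D\ge1/\sqrt D$, this yields
\[
F(\lambda)\le\exp\Big(\frac{\eps^2l(l-1)}{2D}\Big)+o(1)\le e+o(1).
\]
Since $e\lambda T_-\le e^{-\lambda T}$, we get $\E T_-\le\sqrt D+o(1)$. The second claim follows from \eqref{eq:means}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $B=\sqrt d$ and $h=b\ln2+3$, so that $\E[U+3]\le h$. Define
\[
\mu(u)=\min\{u+2,B\},\qquad g(t,u)=\frac1{(t-u)_++B},\qquad \psi(t,u)=\mu(u)\,g(t,u).
\]
The logarithmic derivative of $e^{-u}\psi$ in $u$ is at most $-1+\frac12+\frac1B<0$, so Lemma \ref{lem:shift} applies. The function $g$ is unchanged when $\eps$ is added to both arguments. Writing $g=g(T,U)$ and using $e^{-\eps T/D}\ge1-\eps T_+/D$, we obtain
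\begin{equation}\label{eq:test}
\E\big[(\mu(U+\eps)-\mu(U))\,g\big]\le\frac\eps D\,\E\big[T_+\,g\,\mu(U+\eps)\big]+o(1).
\end{equation}

On the right, $T_+\le(T-U)_++U$ gives $T_+g\le\max\{1,U/B\}$. Also $\mu(U+\eps)\le\min\{U+3,B\}$. The product is at most $U+3$, so the right side of \eqref{eq:test} is at most $\eps h/D+o(1)$.

On the left, $\mu(U+\eps)-\mu(U)$ is nonnegative, and it equals $\eps$ on the event $\cE=\{U+3\le B\}$. Hence $\E[g\one_\cE]\le h/D+o(1)$. By Markov's inequality, $\Pr[\cE]^2\ge2\Pr[\cE]-1\ge1-2h/B$. Since $1/g\le T_++B$, the Cauchy--Schwarz inequality and Lemma \ref{lem:tail} give
\[
1-\frac{2h}{\sqrt d}\le\Pr[\cE]^2\le\E[g\one_\cE]\cdot\E[1/g]\le\Big(\frac hD+o(1)\Big)\big(\eta d+3+2\sqrt d\big).
\]
Letting $n\to\infty$, we find $d-1\le h(\eta d+3+4\sqrt d)$. Thus
\[
\eta\ge\frac1h-\frac{4\sqrt d+4}d\ge\frac1h-\frac5{\sqrt d}. \qedhere
\]
\end{proof}

\subsection{The Logarithmic Term}

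For completeness, we give a form of the covering argument of \cite{CSV25} for expected error. Call a mechanism \emph{oblivious} if its output distribution depends only on $f(X)$. Our mechanisms and those of \cite{GKKM26} are oblivious.

\begin{lemma}\label{lem:lebesgue}
Every $\eps$-DP mechanism for $d$ counting queries with finite expected error has output entropy $b\ge\log(d+1)-\eps'\log e$. Here $\eps'=d\eps$ in general, and $\eps'=\eps$ if the mechanism is oblivious.
\end{lemma}

\begin{proof}
Let $\alpha$ be the expected error, fix $\beta\in(0,1)$, and take $n>2\alpha/\beta$. For $v\in\{0,\dots,n\}^d$, let $X_v$ be the dataset with $n+1$ rows whose $i$th column consists of $v_i$ ones followed by zeros. If $\|v-v'\|_\infty\le1$, then $X_v$ and $X_{v'}$ differ in at most $d$ rows. Moreover, $v$ and $v'$ are the sums of some pair of neighboring datasets. So in either case the output probabilities on $X_v$ and $X_{v'}$ agree up to a factor $e^{\eps'}$.

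Let $o(v)$ be a most likely output on $X_v$ among those within distance $\alpha/\beta$ of $v$. These outputs have total probability at least $1-\beta$, so $o(v)$ has probability at least $2^{-b/(1-\beta)}$. For each $o$, take the union of the closed unit cubes centered at the points $v$ with $o(v)=o$. These finitely many closed sets cover $[0,n]^d$, and none meets two opposite faces. Lebesgue's covering theorem states that some point then lies in $d+1$ of the sets. So there are $v_0,\dots,v_d$, pairwise within distance $1$, with distinct outputs $o(v_i)$. Adding the probabilities of these outputs on $X_{v_0}$ gives $(d+1)e^{-\eps'}2^{-b/(1-\beta)}\le1$. Now let $\beta\to0$.
\end{proof}

Thus, among oblivious mechanisms, the number of bits in Theorem \ref{thm:explicit} is optimal up to an additive constant for all $\eps\le1$.

\section{Conclusion and Open Questions}

For $d$ linear queries, $(1+o(1))\log d$ random bits suffice for asymptotically optimal error. With $b$ bits, for $2\log d\le b\le\sqrt d/10$ and $\eps\le1$, the optimal relative excess over $d/\eps$ is $\Theta(1/b)$. The following questions are not settled here.
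\begin{itemize}
\item Can a good table be constructed, or even verified, in deterministic polynomial time? Without a table, our error is optimal only up to a constant factor.
\item For constant $\eps$, does error $O(d/\eps)$ require $\Omega(\log d)$ bits? We show this for error $(1+O(1/\log d))d/\eps$, and for oblivious mechanisms with any finite error.
\item Our upper bound is essentially the sum of $\log d$ and $(\log e)/\eta$, while the lower bounds give their maximum. What is the right constant when the two terms are comparable?
\end{itemize}

\section*{AI Disclosure Statement}
This manuscript, including its proofs, was produced by an AI system. The proofs have not been checked in a proof assistant.

\begin{thebibliography}{GKKM26}
\bibitem[CSV25]{CSV25} C.~L. Canonne, F.~E. Su, and S.~P. Vadhan. The randomness complexity of differential privacy. In \emph{ITCS}, pages 27:1--27:21, 2025.
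\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[ER62]{ER62} P.~Erd\H{o}s and C.~A. Rogers. Covering space with convex bodies. \emph{Acta Arithmetica}, 7, 1962.
\bibitem[Fre75]{Fre75} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.
\bibitem[Ghe26]{Ghe26} S.~Ghentiyala. Efficient derandomization of differentially private counting queries. 2026.
\bibitem[GKKM26]{GKKM26} S.~Ghentiyala, P.~Kamath, R.~Kumar, and P.~Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880, 2026.
\bibitem[HK18]{HK18} W.~M. Hoza and A.~R. Klivans. Preserving randomness for adaptive algorithms. In \emph{RANDOM}, 2018.
\bibitem[HT10]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
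\bibitem[Knu75]{Knu75} D.~E. Knuth. Estimating the efficiency of backtrack programs. \emph{Mathematics of Computation}, 29, 1975.
\bibitem[KP26]{KP26} N.~P. Kalinin and R.~Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.
\bibitem[KY76]{KY76} D.~E. Knuth and A.~C. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}, 1976.
\bibitem[LC\"OL24]{LCOL24} Y.~Liu, W.-N. Chen, A.~\"Ozg\"ur, and C.~T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[SU16]{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7, 2016.
\bibitem[WDP+22]{WDP22} J.~Vander Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V. Vinodchandran. Geometry of rounding. arXiv:2211.02694, 2022.
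\end{thebibliography}

\end{document}
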